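# Inventory Aggregation in Approximate Linear Programs for Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** The separable piecewise linear approximation for network revenue management has one bid price for every period, leg, and inventory level. The resulting approximate linear program can be made smaller by grouping adjacent levels into blocks that share a bid price. We study how much of its improvement over the deterministic linear programming bound survives. We consider blocks that are fixed over time, and concave approximations with bid prices between zero and the highest fare on the leg. Without aggregation, the improvement can be of order $\sqrt c$, where $c$ is the leg capacity. We show the following. (i) If every block has at least three seats, the improvement is at most $0.56$ times the highest fare per leg, for every network, capacity, and horizon. (ii) With blocks of two seats it is at most of order $c^{1/3}$, and some instances attain this order. (iii) For blocks of bounded width and stationary demand, a block of width $w$ contributes $w(2-p-w)$ to an effective variance, where $p\le1$ is the capacity per period. This variance bounds the improvement on every network, up to $O(c^{1/3})$. It gives the exact $\sqrt c$ term for periodic blocks on a one-product leg whose capacity equals its expected demand. In that instance, an aggregation can keep 90% of the bid prices and lose the entire $\sqrt c$ term. The upper bounds extend to substitutable choice models.

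## 1. Introduction

The dynamic program for network revenue management (RM) has one state variable per flight leg and is too large to solve for realistic networks. Upper bounds on its value are therefore used to evaluate heuristics and to compute bid prices. The classical bound comes from the deterministic linear program (DLP), which replaces demand by its mean (Gallego and van Ryzin 1997, Talluri and van Ryzin 1998).

Approximate linear programs (ALPs) give tighter bounds. Adelman (2007) uses an affine approximation of the value function, with one bid price per leg and period. Farias and Van Roy (2007) and Meissner and Strauss (2012) use a separable piecewise linear approximation, with a separate bid price for each inventory level. Tong and Topaloglu (2014) reduce the affine ALP to a compact linear program. Vossen and Zhang (2015) do the same for the piecewise linear ALP, which is equivalent to the Lagrangian relaxation of Topaloglu (2009); see also Kunnumkal and Talluri (2016a). Later work develops non-separable approximations (Laumer and Barz 2023, Adelman et al. 2025).

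The two reduced programs of Vossen and Zhang differ in size by a factor of the order of the leg capacity, and it is natural to look for a program in between. Meissner and Strauss (2012) allow adjacent inventory levels to share a bid price and study this aggregation numerically. The closest theoretical work we know is Kunnumkal and Talluri (2016b). They treat the two extreme cases and show that the affine and piecewise linear bounds are within factors $1+1/\min_i c_i$ and $2$ of the deterministic bound. We are not aware of an analysis of how the bound depends on the aggregation.

One might expect the bound to deteriorate slowly. A value function that bends over a range of $\sqrt c$ seats is interpolated very accurately from every third seat. The ALP nevertheless makes almost no use of this accuracy. When all blocks have the same width, the largest possible improvement over the DLP, in fares per leg, is as follows.

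| Seats per block | 1 | 2 | 3 or more |
|---|---|---|---|
| Improvement | $\Theta(\sqrt c)$ | $\Theta(c^{1/3})$ | at most $3/(2e)$ |

We also treat blocks of unequal, bounded width. Each block adds to or subtracts from an effective variance. When periods are short, a single seat adds one unit, a pair adds nothing, and a block of ten seats cancels eighty single seats. We prove an upper bound for every network in terms of this variance. We prove a corresponding lower bound for stationary networks in which the DLP leaves the bid price of one leg undetermined. Some such degeneracy is needed, since the DLP is otherwise within a constant of the optimal revenue under fluid scaling (Jasin and Kumar 2012; see also Bumpensanti and Wang 2020).

Our starting point is the interpretation, due to Vossen and Zhang, of the dual variables as marginal inventory distributions. Under aggregation, the dual can move probability within a block, and this can undo the randomness of demand. The mechanism has a counterpart in the numerical analysis of transport equations. We borrow from that field the ideas of a modified equation (Warming and Hyett 1974) and of an anti-diffusive flux (Després and Lagoutière 2001). Cube-root spreading is also familiar there for second-order schemes (Brenner et al. 1975). Our proofs do not use results from this literature.

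Section 2 formulates the problem and gives two bounding lemmas. Section 3 considers blocks of three or more seats, Section 4 general blocks, and Section 5 blocks of two seats. Section 6 considers customer choice, and Section 7 concludes.

## 2. Model Formulation and Preliminaries

There are $m$ legs with capacities $c_i\ge1$. Product $j$ has fare $f_j\ge0$ and uses $a_{ij}\in\{0,1\}$ seats on leg $i$. Let $A^j=(a_{ij})_i$, and let $F_i$ be the highest fare among the products that use leg $i$. In each period $t=1,\dots,\tau$ at most one customer arrives, and she requests product $j$ with probability $\lambda_{t,j}$. Demand is *stationary* if $\lambda_{t,j}=\lambda_j$ for all $t$. The state spaces are $\mathcal X_1=\{c\}$ and $\mathcal X_t=\{x\in\mathbb Z^m_+:x\le c\}$ for $t\ge2$. The action space $\mathcal U(x)$ consists of the binary vectors $u$ with $A^ju_j\le x$ for all $j$.

The deterministic linear program is

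$$
\text{(DLP)}\qquad z_D=\max_{0\le q\le1}\Big\{\sum_{t,j}\lambda_{t,j}f_jq_{t,j}:\ \sum_{t,j}\lambda_{t,j}a_{ij}q_{t,j}\le c_i\ \ \forall i\Big\}.
$$

Its dual minimizes $\pi\cdot c+\sum_{t,j}\lambda_{t,j}(f_j-\pi\cdot A^j)^+$ over $\pi\ge0$. Every optimal $\pi$ satisfies $\pi_i\le F_i$, since a larger $\pi_i$ could be lowered profitably.

### 2.1. Aggregated Piecewise Linear Approximation

Each leg has breakpoints $0=b_0<b_1<\dots<b_K=c_i$. *Block* $k$ consists of the levels $b_{k-1}+1,\dots,b_k$ and has *width* $w_k=b_k-b_{k-1}$. The breakpoints may depend on the leg but not on the period. We drop the index $i$ when discussing a single leg.

Consider the approximation

$$
v_t(x)=\theta_t+\sum_i v_{t,i}(x_i),\qquad v_{t,i}(x_i)=\sum_{l=1}^{x_i}V_{t,i,l},
$$

with $\theta_{\tau+1}=0$ and $V_{\tau+1,i,l}=0$ for $l\geq1$. We also set $V_{t,i,l}=F_i$ for $l\le0$. The aggregated ALP is

$$
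\begin{aligned}
\text{(LP-AG)}\quad z_{AG}=\min\ & v_1(c)\\
& v_t(x)-v_{t+1}(x)\ge\sum_j\lambda_{t,j}u_j\Big(f_j-\sum_ia_{ij}V_{t+1,i,x_i}\Big),\quad\forall t,\ x\in\mathcal X_t,\ u\in\mathcal U(x), &&(1)\\
& V_{t,i,l}=V_{t,i,l'}\ \text{ whenever } l,l' \text{ lie in the same block}, &&(2)\\
& F_i\ge V_{t,i,1}\ge\dots\ge V_{t,i,c_i}\ge0,\quad\forall t,i. &&(3)
\end{aligned}
$$

One block per leg gives an affine approximation, and blocks of width one give the piecewise linear approximation. Concavity is also assumed by Vossen and Zhang. Without aggregation, (3) costs nothing, because the single-leg value functions of the Lagrangian relaxation satisfy it.

We study the *improvement*

$$G=z_D-z_{AG}.$$

Taking $V_{t,i,l}=\pi_i$ for an optimal dual solution $\pi$ shows that $G\ge0$. Splitting a block cannot decrease $G$.

### 2.2. Bounding the Improvement from Above

Fix an optimal solution $q$ of (DLP). Numbers $p_1,\dots,p_\tau$ are *admissible rates* for leg $i$ if

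$$\sum_ja_{ij}\lambda_{t,j}q_{t,j}\le p_t\le1\quad\forall t,\qquad \sum_tp_t\le c_i.$$

Admissible rates always exist. Under stationary demand we take $q$ stationary, and then the constant rate $\min\{c_i/\tau,1\}$ is admissible. Let $y_t=c_i-\sum_{s<t}p_s\ge0$.

A *test sequence* for the leg consists of integer-valued random variables $X_1,\dots,X_{\tau+1}$ with $\mathbb EX_t=y_t$, such that the functions $U_t(x)=\mathbb E(X_t-x)^+$ satisfy, for all $t\le\tau$,

$$
(1-p_t)U_t(b_k)+p_tU_t(b_k+1)\le U_{t+1}(b_k),\qquad k=0,\dots,K-1, \tag{4}
$$

$$
U_{t+1}(c_i)\le U_t(c_i). \tag{5}
$$

Its *cost* is $U_1(c_i)+\mathbb E X_{\tau+1}^-$.

We will specify $U_t$ directly. Suppose $U$ is convex on $\mathbb Z$, with $U(x)\to0$ as $x\to\infty$ and $U(x)-(y-x)\to0$ as $x\to-\infty$. Then its second differences are the probabilities of a random variable $X$ with mean $y$ and $U(x)=\mathbb E(X-x)^+$. In particular, $\mathbb EX^-=U(0)-y$.

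**Lemma 1.** *If each leg $i$ has a test sequence of cost at most $\Gamma_i$, then $G\le\sum_iF_i\Gamma_i$. If (4) always holds with equality and $U_t(c_i)=0$ for all $t,i$, this remains true when (3) is relaxed to $V\ge0$.*

*Proof.* Fix a feasible solution of (LP-AG). Extend $v_{t,i}$ to $\mathbb Z$ with slope $F_i$ to the left of $0$ and slope $0$ to the right of $c_i$. In particular, $v_{\tau+1,i}(x)=-F_ix^-$.

Call $f_j-\sum_ia_{ij}V_{t+1,i,x_i}$ the margin of product $j$. A product that uses an empty leg has a nonpositive margin. Accepting exactly the products with positive margin is therefore a feasible action. With $r_t=\sum_j\lambda_{t,j}f_jq_{t,j}$ and $x\wedge c=\min\{x,c\}$, constraint (1) gives

$$
v_t(x)\ge r_t+v_{t+1}(x)-\sum_ip_{t,i}V_{t+1,i,x_i\wedge c_i},\qquad x\in\mathcal X_t. \tag{6}
$$

For $t\ge2$, (6) holds on all of $\mathbb Z^m$, because neither $v_t-v_{t+1}$ nor the sum changes when $x$ is projected onto $\mathcal X_t$. For $t=1$, the right side is maximized over $\mathbb Z^m$ at $x=c$. Indeed, its $i$th term is $(1-p_{1,i})v_{2,i}(x_i\wedge c_i)+p_{1,i}v_{2,i}(x_i\wedge c_i-1)$, which is nondecreasing.

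Let $E_1=v_1(c)$, and let $E_t=\theta_t+\sum_i\mathbb Ev_{t,i}(X_{t,i})$ for $t\ge2$. We obtain

$$
E_t\ge r_t+\theta_{t+1}+\sum_i\mathbb E\big[v_{t+1,i}(X_{t,i})-p_{t,i}V_{t+1,i,X_{t,i}\wedge c_i}\big].
$$

Now fix a leg. By (2) and (3),

$$v_{t+1,i}(x)=Fx-\sum_{k=0}^K\kappa_k(x-b_k)^+,\qquad \kappa_k\ge0,\quad\kappa_K\le F.$$

Since $\mathbb P(X_t>b)=U_t(b)-U_t(b+1)$, the expectation for this leg equals

$$
Fy_{t+1}-\sum_{k<K}\kappa_k\big[(1-p_t)U_t(b_k)+p_tU_t(b_k+1)\big]-\kappa_KU_t(c).
$$

By (4) and (5), this is at least $\mathbb Ev_{t+1,i}(X_{t+1})-F\,[U_t(c)-U_{t+1}(c)]$. Summing over legs and periods gives $v_1(c)\ge z_D-\sum_iF_i\Gamma_i$. Under the hypotheses of the second statement, the conditions on the $\kappa_k$ are not used. ∎

### 2.3. Bounding the Improvement from Below

Leg $i$ is *critical with range $\Delta>0$* if demand is stationary, $c_i<\tau$, and the dual of (DLP) has two optimal solutions $\pi$ and $\pi+\Delta e_i$. The simplest example has one leg and one product, with fare $f$ and request probability $c/\tau<1$. We call this the *balanced instance*. It has $\Delta=F=f$.

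The next lemma builds a feasible solution from one function per breakpoint. As is usual for ALPs (de Farias and Van Roy 2003), small constraint violations are repaired by adding a constant.

**Lemma 2.** *Let leg $i$ be critical with range $\Delta$, let $p=c_i/\tau$, and fix $1\le k\le K$. For differentiable functions $J_0,\dots,J_k$ on $\mathbb R$ and $l=1,\dots,k$, define*

$$
g_l(y)=\frac{J_{l-1}(y-b_{l-1})-J_l(y-b_l)}{w_l},\qquad N_l(y)=J_{l-1}(y-b_{l-1})-g_l(y).
$$

*Suppose that, for some $\eta\ge0$ and all $y$ and $l$,*

$$
J_0'\le1,\qquad 1\ge g_1(y)\ge\dots\ge g_k(y)\ge0,\qquad g_l'(y)\ge0, \tag{7}
$$

$$
N_l(y+p)-N_l(y)\le p\,g_l(y)+p\eta. \tag{8}
$$

*Then $G\ge\Delta\,[J_k(0)-J_0(0)-\eta b_k-1]$.*

*Proof.* We first reduce the problem to leg $i$. Let $\mu_j=f_j-\pi\cdot A^j$ and $R=\sum_j\lambda_j\mu_j^+$. The dual objective is constant between $\pi$ and $\pi+\Delta e_i$, so each of its convex terms is affine there. Hence every product with $\lambda_ja_{ij}>0$ has $\mu_j\ge\Delta$ or $\mu_j\le0$. Since the total slope is zero, the products of the first kind have total request probability $p$. Consequently, for every binary $u$ and every $g\in[0,1]$,

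$$
\sum_j\lambda_ju_j(\mu_j-a_{ij}\Delta g)\le R-p\Delta g. \tag{9}
$$

Suppose $\phi_1,\dots,\phi_{\tau+1}$ are concave on $[0,c_i]$, are affine between breakpoints, have slopes in $[0,1]$, and satisfy $\phi_{\tau+1}\ge0$ and

$$
\phi_t(0)\ge\phi_{t+1}(0)-p,\qquad \phi_t(x)\ge(1-p)\phi_{t+1}(x)+p\,\phi_{t+1}(x-1),\quad x=1,\dots,c_i. \tag{10}
$$

Let $v_t(x)=\pi\cdot x+(\tau+1-t)R+\Delta\phi_t(x_i)$. These functions satisfy (2) and (3). They satisfy (1) by (9) and (10), where we take $g=1$ if $x_i=0$. Replacing $v_{\tau+1}\ge0$ by zero preserves (1). Thus $G\ge-\Delta\phi_1(c_i)$.

We now construct $\phi$. Let $y_t=p(\tau+1-t)$, and let $t^*$ be the first period with $y_t\le b_k$. For $t\ge t^*$, set

$$\phi_t(b_l)=J_0(0)+\eta y_t-J_l(y_t-b_l),\qquad l=0,\dots,k.$$

Interpolate linearly, and continue beyond $b_k$ with slope $g_k(y_t)$. By (7), the shape conditions hold, and $\phi_{\tau+1}\ge\phi_{\tau+1}(0)=0$.

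Inequality (10) holds at $0$ because $J_0'\le1$, and at $b_{l-1}+1$ by (8). Since $g_l'\ge0$, the difference $\phi_t-\phi_{t+1}$ is nondecreasing in $x$. So (10) holds at the other levels of block $l$, and at all levels beyond $b_k$.

For $t<t^*$, set $\phi_t(x)=\phi_{t^*}(y_{t^*})+g\cdot(x-y_t)$, where $g\in[0,1]$ is a supergradient of $\phi_{t^*}$ at $y_{t^*}$. Then (10) holds in these periods too.

Finally, $J_k(y-b_k)=J_0(y)-\sum_lw_lg_l(y)$, so $J_k'\le1$. As $0\le b_k-y_{t^*}\le1$,

$$\phi_1(c_i)=\phi_{t^*}(y_{t^*})\le\phi_{t^*}(b_k)\le J_0(0)+\eta b_k-J_k(0)+1.\qquad∎$$

## 3. Blocks of Three or More Seats

Our first result is explicit and makes no assumption on the network or the arrival probabilities.

**Proposition 1.** *If every block has width at least three, then*

$$G\le\frac3{2e}\sum_iF_i\le 0.56\sum_iF_i.$$

*This also holds when (3) is relaxed to $V\ge0$.*

The proof exhibits a test sequence that follows the mean inventory without spreading.

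*Proof.* Fix a leg and admissible rates, and put $p_{\tau+1}=0$. Let $Y+\frac32$ be exponential with mean $\frac32$. Define

$$\psi(z)=\mathbb P(Y>z),\qquad\Psi(z)=\mathbb E(Y-z)^+,\qquad\bar\psi_t(z)=\int_0^1\psi(z+p_tr)\,dr.$$

Add the auxiliary breakpoints $-3,-6,\dots$. At every breakpoint $b<c$, with $z=b-y_t$, set

$$U_t(b)=\Psi(z),\qquad U_t(b+1)=\Psi(z)-\bar\psi_t(z).$$

Set $U_t(x)=0$ for $x\ge c$, and interpolate linearly elsewhere.

Since $\Psi(z)-p_t\bar\psi_t(z)=\Psi(z+p_t)$, condition (4) holds with equality. Also $U_t(x)=y_t-x$ for all sufficiently negative $x$. It remains to check convexity.

Consider a block from $b$ to $b+w<c$, and let $I=\int_z^{z+w}\psi$. Starting at $b$, the successive rates of decrease of $U_t$ are

$$\bar\psi_t(z),\qquad \frac{I-\bar\psi_t(z)}{w-1},\qquad \bar\psi_t(z+w).$$

The first is at least the second, because $\psi$ is nonincreasing and hence $w\bar\psi_t(z)\ge I$. Since $\bar\psi_t\le\psi$, the second is at least the third provided that

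$$
0\le I-\psi(z)-(w-1)\psi(z+w)=\mathbb E\big[(Y-z-1)\,\mathbf 1\{z<Y\le z+w\}\big].
$$

Suppose the event has positive probability. Given the event, $Y-z$ is an exponential variable with mean $\frac32$, conditioned to lie in $[a,w]$ for some $a\ge0$. Its mean increases with both endpoints. It is therefore at least the mean for $[0,3]$, which is

$$\frac32-\frac3{e^2-1}>1.$$

For the top block, where $b+w=c$, we need $\bar\psi_t(z)\le\Psi(z)\le w\bar\psi_t(z)$. The ratio $\psi/\Psi$ equals $1/|z|$ for $z\le-\frac32$ and $\frac23$ afterwards. This gives the first inequality, and it shows that $\Psi$ is log-concave. Here $z\ge-w$ and $w\ge3$, so

$$\frac{\Psi(z+1)}{\Psi(z)}\le\frac{\Psi(1-w)}{\Psi(-w)}=1-\frac1w .$$

Hence $\bar\psi_t(z)\ge\Psi(z)-\Psi(z+1)\ge\Psi(z)/w$, which is the second inequality.

The cost of the test sequence is $\mathbb E(y_{\tau+1}+Y)^-\le\mathbb EY^-=3/(2e)$. Lemma 1 completes the proof. ∎

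## 4. Blocks of General Width

Section 4.1 states the results. Section 4.2 introduces a smoothing function, which Sections 4.3 and 4.4 use to prove the upper and lower bounds. Section 4.5 gives an interpretation.

### 4.1. The Effective Variance

For leg $i$, let $\bar p_i=\min\{c_i/\tau,1\}$ if demand is stationary, and $\bar p_i=0$ otherwise. In both cases there are admissible rates with $p_t\ge\bar p_i$ for all $t$. Define

$$
\delta_k=w_k(2-\bar p_i-w_k),\qquad D_k=\sum_{l=1}^k\delta_l,\qquad D_i^*=\max_{0\le k\le K}D_k .
$$

We call $D_i^*$ the *effective variance* of the leg. Below, $C_W$ denotes a constant that depends only on $W$, and $C$ denotes an absolute constant.

**Proposition 2.** *If all blocks have width at most $W$, then*

$$G\le\sum_iF_i\Big(\sqrt{D_i^*/2\pi}+C_W\,c_i^{1/3}\Big).$$

**Proposition 3.** *Let leg $i$ be critical with range $\Delta$. Suppose that its first $k$ blocks have width at most $W$ and that $D_k\ge0$. Let $D^-=\max_{0\le l\le k}(-D_l)$. Then*

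$$G\ge\Delta\Big(\frac{\sqrt{D_k}-\sqrt{D^-}}{\sqrt{2\pi}}-C_W\,c_i^{1/3}\Big).$$

In these formulas and those derived from them, $\pi$ is the numerical constant. The two bounds have the same leading term for periodic blocks in the balanced instance.

**Corollary 1.** *In the balanced instance, let $p=c/\tau$, and let the blocks repeat a fixed pattern of widths $w_1,\dots,w_r$. Let $\bar w=\sum_lw_l^2/\sum_lw_l$ be the average width of the block containing a seat. Then*

$$G=f\sqrt{\frac{c\,(2-p-\bar w)^+}{2\pi}}+O(fc^{1/3}),$$

*where the implied constant depends only on the pattern.*

*Proof.* We have $D_k=b_k(2-p-\bar w)+O(1)$. Proposition 2 gives the upper bound. For the lower bound, take $k$ maximizing $D_k$. If $2-p-\bar w>0$, then $D^-=O(1)$ and Proposition 3 applies. Otherwise use $G\ge0$. ∎

For $p$ bounded away from one, the aggregated program thus retains asymptotically the fraction

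$$\sqrt{(2-p-\bar w)^+/(1-p)}$$

of the unaggregated improvement. Alternating widths one and two retain at most $1/\sqrt3$ of it. A pattern of eighty single seats followed by one block of ten has $\bar w=2$. It keeps 81 of every 90 bid prices, and it retains none of the $\sqrt c$ term.

We can also identify an asymptotically best aggregation of a given size.

**Corollary 2.** *Suppose leg $i$ has $n_i$ blocks of width one and its other blocks are arbitrary. Then*

$$G\le\sum_iF_i\Big(\sqrt{n_i(1-\bar p_i)/2\pi}+Cc_i^{1/3}\Big).$$

*If leg $i$ is critical with range $\Delta$ and these $n_i$ blocks are its lowest ones, then*

$$G\ge\Delta\Big(\sqrt{n_i(1-\bar p_i)/2\pi}-Cc_i^{1/3}\Big).$$

*Proof.* Split every wider block into blocks of width two or three. This cannot decrease $G$, and the new blocks have $\delta_k\le0$. Apply Proposition 2 with $W=3$. For the lower bound, apply Proposition 3 with $k=n_i$ and $W=1$. ∎

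In the balanced instance with $p$ bounded away from one, retaining a fraction $\beta$ of the improvement therefore requires $(\beta^2-o(1))c$ blocks. Up to the error term, the best choice is to keep the lowest levels separate and merge all the others.

### 4.2. A Smoothing Function

Let $Z$ be standard normal, and let $\xi$ be independent of $Z$ with the logistic distribution function $\Lambda(x)=1/(1+e^{-x})$. For $\sigma\ge1$ and $\nu\ge0$, define

$$H(z,\nu)=\mathbb E\big(z+\sqrt\nu\,Z+\sigma\xi\big)^+,\qquad \rho=H_{zz}.$$

The logistic term makes every Taylor remainder small relative to $\rho$, even in the tails.

**Lemma 3.**

*(i) $0<\sigma\rho\le\min\{H_z,1-H_z\}$, and $\partial_z^n\rho=O(\rho/\sigma^n)$ for each fixed $n$.*

*(ii) $\sqrt{\nu/2\pi}\le H(0,\nu)\le\sqrt{\nu/2\pi}+\sigma$.*

*(iii) If $|a|,|\beta|\le M$ and $\nu+\beta\ge0$, then*

$$
\begin{aligned}
\rho(z+a,\nu+\beta)&=\rho+O(\rho/\sigma),\\
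H_z(z+a,\nu+\beta)&=H_z+a\rho+O(\rho/\sigma),\\
H(z+a,\nu+\beta)&=H+aH_z+\tfrac12(a^2+\beta)\rho+O\big((|a|+|\beta|)\rho/\sigma\big).
\end{aligned}
$$

*The right sides are evaluated at $(z,\nu)$, and the implied constants depend only on $M$.*

*Proof.* We have $H_z=\mathbb E\Lambda\big((z+\sqrt\nu Z)/\sigma\big)$ and $\Lambda'=\Lambda(1-\Lambda)$. Every derivative of $\Lambda'$ equals $\Lambda'$ times a polynomial in $\Lambda$. This gives (i).

Part (ii) follows from Jensen's inequality and $\mathbb E\xi^+=\ln2$.

For (iii), the heat equation gives $H_\nu=\rho/2$. By (i), both partial derivatives of $\log\rho$ are $O(1/\sigma)$, which proves the first expansion. Along the segment $r\mapsto(z+ra,\nu+r\beta)$, the derivative of $H_z$ is $a\rho+\beta\rho_z/2$. The first two derivatives of $H$ are $aH_z+\beta\rho/2$ and $a^2\rho+a\beta\rho_z+\beta^2\rho_{zz}/4$. The other two expansions follow from Taylor's theorem. ∎

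### 4.3. The Upper Bound

Proposition 2 follows from the next lemma, which we use again in Section 5.

**Lemma 4.** *Suppose the blocks of a leg have width at most $W$, and let $0<\varepsilon\le\frac12$. There is a test sequence of cost at most*

$$\sqrt{\frac1{2\pi}\max_{0\le k\le K}\sum_{l\le k}(\delta_l+\varepsilon w_l^2)}+\frac{C_W}\varepsilon .$$

*Proof.* Take admissible rates $p_t\ge\bar p$. We construct a variance profile $\nu(x)$ and set

$$U_t(x)=H(y_t-x,\nu(x)).$$

Let $\gamma=1-\bar p+\varepsilon$, and define

$$\delta_k'=w_k\gamma-(2-\varepsilon)\frac{w_k(w_k-1)}2=\delta_k+\varepsilon\frac{w_k(w_k+1)}2\le\delta_k+\varepsilon w_k^2 .$$

Working down from the top, set $\nu(b_K)=2$ and $\nu(b_{k-1})=\max\{2,\ \nu(b_k)+\delta'_k\}$. Then

$$\nu(0)=2+\max_{0\le k\le K}\sum_{l\le k}\delta'_l. \tag{11}$$

The difference $\nu(b_{k-1})-\nu(b_k)$ lies in $[\delta'_k,\ w_k\gamma]$. It therefore equals $w_k\gamma-\alpha_kw_k(w_k-1)/2$ for some $\alpha_k\in[0,2-\varepsilon]$.

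We fill in the profile by specifying the decrements $d(x)=\nu(x)-\nu(x+1)$:

$$d(b_{k-1})=\gamma,\qquad d(b_{k-1}+j)=\gamma-\alpha_k(w_k-j)\quad\text{for }1\le j<w_k,$$

and $d(x)=0$ for $x<0$ and $x\ge c$. These decrements sum to the required difference over each block, and they satisfy $|d(x)|\le2W$. They also satisfy

$$d(x)-d(x-1)\le2-\varepsilon\qquad\forall x. \tag{12}$$

At $x=0$ this uses $\gamma\le2-\varepsilon$. Moreover $\nu\ge0$, because $\nu(b_{k-1}+1)\ge2-\gamma>0$ and $\nu$ is concave between $b_{k-1}+1$ and $b_k$.

By Lemma 3(iii) and (12),

$$
U_t(x-1)-2U_t(x)+U_t(x+1)=\rho\Big[1+\frac{d(x-1)-d(x)}2+O(1/\sigma)\Big]\ge\rho\Big[\frac\varepsilon2+O(1/\sigma)\Big].
$$

At a breakpoint $b<c$ we have $d(b)=\gamma$, and so

$$
U_{t+1}(b)-(1-p_t)U_t(b)-p_tU_t(b+1)=p_t\rho\Big[\frac{p_t-\bar p+\varepsilon}2+O(1/\sigma)\Big].
$$

Take $\sigma=C_W/\varepsilon$ with $C_W$ large enough that both expressions are nonnegative. Then $U_t$ is convex and (4) holds. The limits at $\pm\infty$ are as required, because $\nu$ is constant outside $[0,c]$. Condition (5) holds because $y_t$ is nonincreasing.

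The cost is $H(0,2)+H(-y_{\tau+1},\nu(0))\le H(0,2)+H(0,\nu(0))$. Lemma 3(ii) and (11) give the claim. ∎

*Proof of Proposition 2.* Apply Lemma 4 to leg $i$ with $\varepsilon=c_i^{-1/3}/2$, so that $\varepsilon\sum_lw_l^2\le Wc_i^{2/3}$. Then apply Lemma 1. ∎

### 4.4. The Lower Bound

*Proof of Proposition 3.* The case $k=0$ follows from $G\ge0$. Otherwise, write $p=\bar p_i=c_i/\tau$. We apply Lemma 2 with

$$J_l(z)=H(z,\ D^-+D_l),\qquad l=0,\dots,k.$$

Fix $l$ and $y$, and evaluate the derivatives of $H$ at $(y-b_{l-1},\,D^-+D_{l-1})$. The choice of $\delta_l$ gives $w_l^2+\delta_l=w_l(2-p)$. Lemma 3(iii) therefore yields

$$
g_l(y)=H_z-\Big(1-\frac p2\Big)\rho+O(\rho/\sigma),\qquad g_l'(y)=\rho+O(\rho/\sigma).
$$

For $l<k$, the same expansion for block $l+1$ gives $g_l(y)-g_{l+1}(y)=w_l\rho+O(\rho/\sigma)$. Together with $\sigma\rho\le\min\{H_z,1-H_z\}$, these estimates imply (7) once $\sigma\ge C_W$.

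For $0\le r\le p$ we have $N_l'(y+r)=H_z+(r-1)\rho+O(\rho/\sigma)$. Integrating over $r$ gives

$$N_l(y+p)-N_l(y)=p\Big[H_z-\Big(1-\frac p2\Big)\rho+O(\rho/\sigma)\Big]=p\,g_l(y)+p\,O(\rho/\sigma).$$

Since $\rho\le1/\sigma$, condition (8) holds with $\eta=O(\sigma^{-2})$. Lemmas 2 and 3(ii) now give

$$
\frac G\Delta\ge\frac{\sqrt{D^-+D_k}-\sqrt{D^-}}{\sqrt{2\pi}}-\sigma-O(c_i/\sigma^2)-1 .
$$

Taking $\sigma=C_Wc_i^{1/3}$ completes the proof. ∎

### 4.5. Interpretation of the Effective Variance

The following remarks are not used in the proofs. The reduced program of Vossen and Zhang tracks the probability $\mathbb P(X_{t,i}\ge l)$ for every level $l$. The dual of (LP-AG) tracks only the sums of these probabilities over blocks. Between two periods, it may rearrange the inventory distribution in any way that preserves those sums.

Random sales spread the distribution, and rearrangement can contract it. The strongest contraction places the mass of each block on its lowest level. For short periods, the contribution of a block can be written as

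$$w(2-w)=1-(w-1)^2 .$$

The first term is the variance of the wait for one sale, in units of the mean wait. The second is the variance removed by rearrangement. Variance accumulates as inventory falls, but it cannot become negative. This is the recursion that leads to (11), and it explains the maximum in the definition of $D_i^*$.

## 5. Blocks of Two Seats

For pairs of seats, the effective variance is zero. We show that the improvement is then governed by the next order, so the error term in Proposition 2 cannot be reduced.

**Proposition 4.** *Suppose all blocks have width two, and let $M_i=\min\{c_i^{1/3},\,1/\bar p_i\}$, where $1/0=\infty$. Then*

$$G\le C\sum_iF_iM_i.$$

*If leg $i$ is critical with range $\Delta$, then $G\ge\Delta\,(M_i/C-C)$.*

In particular, the balanced instance has $G=\Theta(fc^{1/3})$ as $c\to\infty$ with $\tau\ge c^{4/3}$.

*Proof.* Here $\delta_k=-2\bar p_i$. For the upper bound, apply Lemma 4 with $\varepsilon=c_i^{-1/3}/2$ if $M_i=c_i^{1/3}$, and with $\varepsilon=\bar p_i/2$ otherwise. Then apply Lemma 1.

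For the lower bound, let $p=\bar p_i$. Let $\varepsilon>0$ be a small absolute constant, chosen below, and set $\sigma=\varepsilon M_i$. Since $G\ge0$, we may assume that $\sigma$ exceeds any given absolute constant.

Define $h(z)=H(z+\sigma,0)$ and $\rho=h''$. Then $h'''(0)=-a_0/\sigma^2$, where $a_0=-\Lambda''(1)>0$. Let $b_k$ be the largest breakpoint not exceeding $\varepsilon\sigma^3$. Since $\varepsilon\sigma^3\le c_i$, we have $b_k\ge\varepsilon\sigma^3/2$. We apply Lemma 2 with

$$J_l=h-\frac{b_l}3\,h''',\qquad l=0,\dots,k.$$

Fix $l$ and $y$. Let $z=y-b_{l-1}-1$ and $J=(J_{l-1}+J_l)/2$, so that $J_{l-1}=J+h'''/3$ and $J_l=J-h'''/3$. By Lemma 3(i),

$$J^{(n)}-h^{(n)}=O(\varepsilon\rho\,\sigma^{2-n}),\qquad 1\le n\le5. \tag{13}$$

All implied constants in this proof are independent of $\varepsilon\le1$.

We have

$$g_l(y)=\tfrac12[J_{l-1}(z+1)-J_l(z-1)],\qquad N_l(y)=\tfrac12[J_{l-1}(z+1)+J_l(z-1)].$$

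Expanding about $z$ gives

$$
g_l(y)=J'+\frac{J'''}6+\frac{h'''}3+O(\rho/\sigma^2),\qquad N_l'(y)=J'+\frac{J'''}2+O(\rho/\sigma^2). \tag{14}
$$

In the same way, $g_l'(y)=J''+O(\rho/\sigma)$ and, for $l<k$, $g_l(y)-g_{l+1}(y)=2J''+O(\rho/\sigma)$.

By (13), $J''=\rho\,(1+O(\varepsilon))$ and $g_l(y)=h'+O(\varepsilon\sigma\rho+\rho/\sigma)$. Since $\sigma\rho\le\min\{h',1-h'\}$, condition (7) holds for small $\varepsilon$ and large $\sigma$.

Next, (13) and (14) give

$$N_l'(y)-g_l(y)=\tfrac13(J'''-h''')+O(\rho/\sigma^2)=O(\varepsilon\rho/\sigma+\rho/\sigma^2).$$

We also have $N_l''=O(\rho)$, $\rho\le1/\sigma$, and $p\le\varepsilon/\sigma$. Hence (8) holds with

$$\eta=O\big(\varepsilon\sigma^{-2}+\sigma^{-3}\big).$$

Choose $\varepsilon$ small and then $\sigma$ large, so that $\eta\le a_0/(6\sigma^2)$. As $J_k(0)-J_0(0)=a_0b_k/(3\sigma^2)$, Lemma 2 gives

$$\frac G\Delta\ge\frac{a_0b_k}{6\sigma^2}-1\ge\frac{a_0\varepsilon^2}{12}M_i-1.\qquad∎$$

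## 6. Aggregation under Customer Choice Behavior

Meissner and Strauss (2012) introduced aggregation in the choice setting, to which our upper bounds extend. Suppose a customer arrives with probability $\lambda$ in each period and buys $j\in S$ with probability $P_j(S)$ when the set $S$ is offered. The right side of (1) becomes

$$\lambda\sum_{j\in S}P_j(S)\Big(f_j-\sum_ia_{ij}V_{t+1,i,x_i}\Big),$$

where $S$ ranges over the sets of products available in state $x$.

The deterministic benchmark is the choice-based linear program (Liu and van Ryzin 2008). It selects a distribution $(h_S)$ over offer sets to maximize expected revenue, subject to expected consumption on each leg being at most $c_i$. Let $G$ now denote the improvement over this benchmark.

**Proposition 5.** *Suppose $P_j(S')\ge P_j(S)$ whenever $j\in S'\subseteq S$. Then the upper bounds on $G$ in Propositions 1, 2, and 4 and in Corollary 2 hold for the choice model, with $\bar p_i=\min\{c_i/\tau,1\}$.*

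*Proof.* The demand model enters these bounds only through (6). Fix $t$, $x$, and any set $S$. Let $S'$ consist of the products in $S$ with positive margin. All of them are available in state $x$. By assumption, the expected margin under $S'$ is at least that under $S$. The constraint for $S'$ therefore implies the same inequality for $S$.

Average these inequalities with optimal weights $h_S$. The expected consumption of leg $i$ per period is at most $\bar p_i$, and $V\ge0$. We obtain (6) with $p_{t,i}=\bar p_i$ and with $\sum_tr_t$ equal to the benchmark value. ∎

## 7. Summary and Future Directions

We have quantified the effect of time-invariant inventory aggregation on the piecewise linear bound. Blocks of three or more seats improve on the DLP by less than one highest fare per leg. Pairs improve on it by at most order $c^{1/3}$. An improvement of order $\sqrt c$ requires a constant fraction of the inventory levels to keep their own bid prices. In this sense, the linear dependence on capacity in the reduced program of Vossen and Zhang cannot be avoided by fixed aggregation.

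Several questions remain. Apart from Proposition 1, our results rely on the shape constraints (3) and have constants that we have not optimized, so they are informative mainly for large capacities. Propositions 2 and 3 need not match for irregular blocks, where $D^-$ can be large. We have not analyzed breakpoints that move over time. Finally, our results concern bounds, and they do not determine the revenue of the policies obtained from aggregated bid prices.
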